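# The Computational Cost of Stable Recovery from Highly Corrupted Structured Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of an arbitrary $s$-sparse or compressible signal $x\in\mathbb C^n$ from $m$ measurements $b=Ax+f+e$. Here $A$ is drawn from a bounded orthonormal system, $e$ is noise, and $f$ takes arbitrary values on a random fraction $\rho<1/2$ of the measurements. Earlier efficient decoders need random signs in $x$ or about $s^2$ measurements. We give a decoder that is uniformly stable once $m\ge s\,\mathrm{polylog}\,n$ and runs in time $\mathrm{poly}(n)\exp(\tilde O(s^2/m))$. By a reduction from clustering an imbalanced Gaussian mixture, we show that no decoder improves this exponent by a power of $s$, provided that the clustering problem is as hard as its low-degree analysis predicts. For Walsh–Hadamard measurements we prove unconditionally that recovery is far cheaper: $\tilde O(s^{47/24})$ measurements suffice in time $n^{O(\log s)}$. This rests on a localized uncertainty principle, which we derive from the polynomial Freiman–Ruzsa theorem.

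**Index Terms**—Corrupted compressed sensing, bounded orthonormal system, restricted isometry property, average-case reduction, uncertainty principle.

## I. INTRODUCTION

Compressed sensing recovers a sparse vector $x$ from $m<n$ measurements $b=Ax+e$. If $A$ has the restricted isometry property (RIP), $\ell_1$-minimization does so stably and in polynomial time [2]. When some measurements fail outright, the model becomes

$$b=Ax+f+e, \tag{1}$$

where $f$ is sparse and of unlimited size. The standard decoder for $e=0$ is the extended $\ell_1$-minimization [3], [4],

$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{subject to}\quad Ax+f=b. \tag{2}$$

Its noisy versions include the extended Lasso [5] and the extended Dantzig selector of Li, Chen and Li [1]. In [1] both are proved stable when $[A,I]$ satisfies a generalized RIP. For Gaussian $A$, this allows a constant fraction of corruptions with $m$ nearly linear in $s$.

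Many applications instead use Fourier, Walsh–Hadamard or other bounded orthonormal systems, and one would like the same guarantee for them [7]. With adversarial locations this is impossible, because a Dirac comb is visible in only a fraction $1/s$ of the measurements [8]. The corrupted locations are therefore taken to be random.

In that model, Li [4] and Nguyen and Tran [6] obtained exact recovery from nearly linearly many measurements for signals with random signs. Su [9] asked whether randomness of the signal can be dropped. Chen and De [10] treated arbitrary signs and every $\rho<1/2$ with $\tilde O(s^2)$ Fourier samples, bounding the $L_1$ error of the function under uniformly bounded noise. For arbitrary signals and $m\ll s^2$, we know of no valid published guarantee for a decoder faster than exhaustive search.

This paper studies how much computation that range requires. Our contributions are the following.

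1. For every RIP matrix with bounded entries and every $\rho<1/2$, we recover all signals with error $O(\|e\|_2+\|x_{-\max(s)}\|_1/\sqrt s)$ in time $\mathrm{poly}(n)\exp(\tilde O(s^2/m))$ (Theorem 1).
2. We convert any decoder for bounded orthogonal matrices into an algorithm for the imbalanced clustering problem of [11] (Theorem 2). Under an explicit hardness hypothesis, the exponent $s^2/m$ is then optimal among all algorithms, and polynomial time requires $m\ge s^{2-o(1)}$.
3. We show that the Walsh–Hadamard matrix escapes this exponential cost. Quasi-polynomial time suffices with $m=\tilde O(s^{2-1/24})$ (Theorems 3 and 4).

Section II collects the tools. Sections III, IV and V present the three results, and Section VI discusses what remains open. The main proofs are in the appendices.

We write $x_{\max(s)}$ for $x$ with all but its $s$ largest entries in modulus set to zero, and $x_{-\max(s)}=x-x_{\max(s)}$. The rows of $A$ are $a_1,\dots,a_m$, and $m\le n$. We fix $\rho\in(0,1/2)$ and put $\gamma=1-2\rho$. The letters $c,C,C_0$ denote absolute constants unless stated otherwise, and $C_\gamma$ depends only on $\gamma$. The notation $\tilde O$ hides powers of $\log n$, and $\epsilon_i$ are independent random signs. We count real arithmetic operations and treat convex programs as solved exactly in time polynomial in their size.

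## II. DEFINITIONS AND SUPPORTING LEMMAS

**Definition 1.** A matrix $A\in\mathbb C^{m\times n}$ is *$K$-flat* if $|A_{ij}|\le K/\sqrt m$ for all $i,j$. Its RIP constant $\delta_k$ is the least $\delta$ such that $\big|\|Ah\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ for all $k$-sparse $h$. A *random $m$-row sample* of a unitary $n\times n$ matrix consists of $m$ distinct uniformly random rows, multiplied by $\sqrt{n/m}$.

**Definition 2.** A set $T\subset[m]$ is *$\rho$-random* if it is independent of $A$ and contains each index independently with probability $\rho$. In (1) we require only $\operatorname{supp}f\subset T$. The vectors $f$ and $e$ may depend on $A$, $x$ and $T$.

### A. Auxiliary Lemmas

The first lemma says that a random set carries no more than its share of $\ell_1$ mass.

**Lemma 1.** Let $\mathcal Q\subset\mathbb R^m$ be bounded and let $T$ be $\rho$-random. With probability at least $1-e^{-t}$,

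$$\sup_{q\in\mathcal Q}\big(\|q_T\|_1-\rho\|q\|_1\big)\le 2\,\mathbb E\sup_{q\in\mathcal Q}\sum_i\epsilon_iq_i+\sqrt{2t}\,\sup_{q\in\mathcal Q}\|q\|_2 .$$

*Proof:* Symmetrization and the contraction principle bound the mean of the left side by the first term. The left side is a convex function of the indicator vector of $T$, with Lipschitz constant $\sup\|q\|_2$. Now apply the concentration inequality for convex Lipschitz functions [15, Theorem 6.10]. ∎

The second is due to Rudelson and Vershynin [13]; see [14, Lemma 12.36].

**Lemma 2.** If $A$ is $K$-flat, $k\le m$ and $\delta_k\le1/2$, then

$$\mathbb E\sup_{\|v\|_0\le k,\ \|v\|_2=1}\Big|\sum_i\epsilon_i|a_iv|^2\Big|\le CK\sqrt{k/m}\,\log^2n .$$

The third is the usual argument for least absolute deviations, as used for example in [10].

**Lemma 3.** Let $\mathcal B$ be a linear map from a real normed space to $\mathbb R^m$ such that

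$$\|(\mathcal By)_T\|_1\le\rho\|\mathcal By\|_1+\tfrac\lambda2\|y\|\quad\text{for all }y. \tag{3}$$

Suppose that $w=\mathcal By_0+\zeta$ outside $T$. Then every minimizer $\hat y$ of $\|w-\mathcal By\|_1+\lambda\|y\|$ satisfies

$$\gamma\|\mathcal B(\hat y-y_0)\|_1\le2\lambda\|y_0\|+2\|\zeta\|_1 .$$

*Proof:* Put $q=\mathcal B(\hat y-y_0)$. By the triangle inequality and (3),

$$\|w-\mathcal B\hat y\|_1-\|w-\mathcal By_0\|_1\ge\|q_{T^c}\|_1-\|q_T\|_1-2\|\zeta\|_1\ge\gamma\|q\|_1-\lambda\|\hat y-y_0\|-2\|\zeta\|_1 .$$

By minimality, the left side is at most $\lambda\|y_0\|-\lambda\|\hat y\|\le2\lambda\|y_0\|-\lambda\|\hat y-y_0\|$. ∎

The fourth is a form of relaxed hard thresholding [18].

**Lemma 4.** Let $x$ be $k$-sparse, let $J$ index the $S>k$ largest entries of $v$, and let $I\supset J\cup\operatorname{supp}x$. Then

$$\|v_J-x\|_2\le\big(1+\sqrt{k/(S-k)}\big)\|(v-x)_I\|_2 .$$

*Proof:* With $D=\operatorname{supp}x\setminus J$, we have $v_J-x=(v-x)_{J\cup D}-v_D$. The set $J\setminus\operatorname{supp}x$ has at least $S-k$ elements. On it $v=v-x$, and each entry is at least as large as every entry of $v_D$. Hence $\|v_D\|_2^2\le\frac k{S-k}\|(v-x)_I\|_2^2$. ∎

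Finally, let $\mathbb H$ denote entropy and $\mathbb I$ mutual information. For random elements $Y_1,Y_2$ of a finite vector space over $\mathbb F_2$, put

$$\mathrm d[Y_1;Y_2]=\mathbb H(Y_1'+Y_2')-\tfrac12\mathbb H(Y_1)-\tfrac12\mathbb H(Y_2),$$

where $Y_1',Y_2'$ are independent copies. Let $\mathsf U_B$ be uniform on a set $B$. We quote the entropic polynomial Freiman–Ruzsa theorem and the entropic Balog–Szemerédi–Gowers lemma from Gowers, Green, Manners and Tao [12, Theorem 1.8 and Lemma A.2].

**Lemma 5.** (i) There is a subspace $H$ with $\mathrm d[Y_1;\mathsf U_H]+\mathrm d[Y_2;\mathsf U_H]\le11\,\mathrm d[Y_1;Y_2]$.

(ii) For jointly distributed $Y_1,Y_2$ and $Z=Y_1+Y_2$,

$$\sum_z\mathbb P(Z=z)\,\mathrm d[(Y_1|Z=z);(Y_2|Z=z)]\le3\mathbb I(Y_1:Y_2)+2\mathbb H(Z)-\mathbb H(Y_1)-\mathbb H(Y_2).$$

## III. STABLE RECOVERY VIA SQUARED RESIDUALS

We first show that no choice of $\lambda$ lets (2) work when $m\ll s^2$.

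**Proposition 1.** Let $A$ be a random $m$-row sample of the Walsh–Hadamard matrix, or of the discrete Fourier matrix of any order. There is an $s$-sparse $x$ for which the following holds with probability at least $1/2$. If $f$ has $t>16m^2/s^2$ nonzero entries of equal modulus and $b=Ax+f$, then $(x,f)$ solves (2) for no $\lambda\geq0$.

*Proof:* In the Walsh case, let $x$ be the indicator of a subspace of size in $(s/2,s]$. In the Fourier case, let $x_j=(1-|j|/\lceil s/2\rceil)_+$. Then $\|x\|_1\ge s/2$, and the unnormalized transform of $x$ is nonnegative with mean one. By Markov's inequality, $\|Ax\|_1\le2\sqrt m$ with probability at least $1/2$. In that case $(0,f+Ax)$ has a smaller objective whenever $\lambda<s/(4\sqrt m)$.

Next, $z=(m/n)A^*f$ satisfies $Az=f$ and $\|z\|_1\le\sqrt m\|f\|_2$. So $(x+z,0)$ has a smaller objective whenever $\lambda>\sqrt{m/t}$. The two ranges cover all $\lambda$. ∎

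In particular, the nearly linear guarantee announced in [9] for prime $n$ cannot hold.

The difficulty is that $\|Ah\|_1$ can be very small for a sparse unit vector $h$. We therefore apply $\ell_1$ regression to the *squared* residuals, whose $\ell_1$ norm is an energy.

For an integer $\ell\ge1$, let $\|\cdot\|_{(\ell)}$ be the norm on Hermitian matrices whose unit ball is the convex hull of

$$\{\pm vv^*:\ \|v\|_0\le2\ell,\ \|v\|_2=1\}.$$

Equivalently, $\|Y\|_{(\ell)}$ is the least total nuclear norm in a decomposition of $Y$ into Hermitian matrices supported on principal blocks of size $2\ell$. Put

$$S=\lceil2050\gamma^{-4}s\rceil,\qquad\lambda=C_0K\sqrt{\ell/m}\,\log^2n .$$

Starting from $z^0=0$, let $r=b-Az^k$ and compute

$$\hat Y\in\arg\min_Y\ \sum_i\big||r_i|^2-a_iYa_i^*\big|+\lambda\|Y\|_{(\ell)}, \tag{4}$$

$$\psi_i=\operatorname{sgn}(r_i)\sqrt{(a_i\hat Ya_i^*)_+},\qquad z^{k+1}=\big(z^k+\tfrac\gamma2A^*\psi\big)_{\max(S)}. \tag{5}$$

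Here $\operatorname{sgn}(r)=r/|r|$ and $\operatorname{sgn}(0)=1$. Problem (4) is a semidefinite program of size $n^{O(\ell)}$.

**Theorem 1.** Let $A$ be $K$-flat with $3S\le m$ and $\delta_{3S}\le1/2$. Let $1\le\ell\le s$ satisfy

$$\ell m\ge C_\gamma K^2s^2\log^4n .$$

With probability at least $1-1/n$ over a $\rho$-random $T$, the following holds for all $x$, all $e$, all $f$ supported in $T$, and all $k$:

$$\|z^k-x\|_2\le\Big(1-\frac{\gamma^2}{32}\Big)^k\|x\|_2+C_\gamma\Big(\|e\|_2+\frac{\|x_{-\max(s)}\|_1}{\sqrt s}\Big).$$

*Proof:* See Appendix A.

A random $m$-row sample of a $K$-flat unitary matrix has $\delta_{3S}\le1/2$ with probability $1-o(1)$ once $m\ge CK^2S\log^4n$. The same holds for samples of any orthonormal system bounded by $K$ [13], [14, Chapter 12]. Taking the least admissible $\ell$ gives the following.

**Corollary 1.** For these matrices and $m\ge C_\gamma K^2s\log^4n$, the bound of Theorem 1 holds with probability $1-o(1)$. Each iteration takes time

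$$\mathrm{poly}(n)\cdot\exp\big(C_\gamma K^2s^2\log^5n/m\big).$$

**Remark 1.** The error bound has the same form as in uncorrupted compressed sensing, and the decoder needs no estimate of the noise. With $\ell=1$ it runs in polynomial time from $\tilde O(s^2)$ measurements, as in [10], but gives an $\ell_2$ bound for all signals. The lifted $\ell_1$ fit in (4) resembles robust PhaseLift [16]. Splitting into blocks of size about $s^2/m$ is a device from RIP certification [17].

## IV. OPTIMALITY OF THE RUNNING TIME

**Definition 3.** In the *imbalanced clustering problem* $\mathrm{IC}(N,d,\alpha)$, a direction $w$ is uniform on the unit sphere of $\mathbb R^d$. For $i\le N$, draw independently $\beta_i\sim\mathrm{Bernoulli}(\alpha)$, $\zeta_i\sim\mathcal N(0,1)$ and $g_i\sim\mathcal N(0,I-ww^T)$. Put

$$v_i=\beta_i-\alpha+\alpha\zeta_i,\qquad X_i=\alpha^{-1/2}v_i\,w+g_i .$$

Given the matrix $X$ with rows $X_i^T$, the task is to find $\hat\beta$ with $\|\hat\beta-\beta\|_2\le\|\beta\|_2/2$.

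The points form an isotropic mixture of two well-separated Gaussians. This is the model of Eppert, Mukherjee and Ghoshdastidar [11] with Gaussian noise added; see [19], [20] for related problems. The noise is far above the level tolerated by known lattice methods [21]. For $N\asymp d$, both the algorithm and the low-degree bound of [11] place the polynomial-time threshold at $\alpha\approx d^{-1/2}$. We assume the corresponding quantitative statement.

**Hypothesis 1.** Fix $C,\varepsilon>0$, and let $N\le Cd$ and $d^{-1/2+\varepsilon}\le\alpha\le d^{-\varepsilon}$. As $d\to\infty$, no algorithm running in time $\exp((\alpha^2d)^{1-\varepsilon})$ solves $\mathrm{IC}(N,d,\alpha)$ with probability at least $N^{-2}$.

The exponent is supported by the following low-degree bound, proved in Appendix B.

**Proposition 2.** Let $N\le Cd$ and $\alpha\le1/2$, and let $Z$ be a standard Gaussian $N\times d$ matrix. There is $c=c(C)>0$ such that $(\mathbb EP(X))^2\le3\,\mathbb EP(Z)^2$ for every polynomial $P$ of degree at most $c\alpha^2d$.

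Our reduction applies to decoders much weaker than that of Theorem 1.

**Definition 4.** An algorithm with input $(A,b)$ is a *weak decoder* if the following holds for every $3\sqrt{\log n}$-flat real orthogonal matrix and every real $s$-sparse $x$. Let $A$ be a random $m$-row sample of the matrix and let $T$ be $\rho$-random. However $f$ and $e$ are then chosen in (1), the output satisfies, with probability at least $1/2$,

$$\|\hat x-x\|_2\le\tfrac18\|x\|_2+\sqrt{m/s}\,\|e\|_2 . \tag{6}$$

**Theorem 2.** Fix $\rho\in(0,1/2)$ and $1<\theta<\theta'<2$, and put $m=\lceil s^\theta\rceil$ and $n=\lceil s^{\theta'}\rceil$. For all large $s$, a polynomial-time algorithm making one call to any weak decoder solves

$$\mathrm{IC}(N,d,\alpha),\qquad N=n+m,\quad d=\lfloor\rho n/32\rfloor,\quad\alpha=\frac s{2n},$$

with probability at least $N^{-2}$.

*Proof:* See Appendix B.

**Corollary 2.** Assume Hypothesis 1, and let $1<\theta<2$ and $0<\varepsilon<2-\theta$. For $m=\lceil s^\theta\rceil$ and $n=\lceil s^{\theta+\varepsilon/2}\rceil$, no weak decoder runs in time $\exp(s^{2-\varepsilon}/m)$.

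*Proof:* Apply Theorem 2 with $\theta'=\theta+\varepsilon/2$. Then $\alpha^2d\asymp s^{2-\theta'}$, while $s^{2-\varepsilon}/m\le s^{2-\theta'-\varepsilon/2}$. ∎

**Remark 2.** Corollaries 1 and 2 give matching exponents throughout $1<\theta<2$, for every fixed corruption rate below $1/2$. To exclude polynomial-time decoders, only the polynomial-time case of Hypothesis 1 is needed. Quadratic barriers for robust sparse regression were obtained by reduction in [22], where the rows of $A$ are also corrupted. Here $A$ is known exactly and the errors are confined to a random set.

## V. RECOVERY FROM WALSH–HADAMARD MEASUREMENTS VIA LOCALIZATION

In this section all vectors are real. Let $G$ be a vector space over $\mathbb F_2$ with $n$ elements and uniform measure $\mu$, and put

$$F_h(u)=\sum_{\xi\in G}h_\xi(-1)^{\xi\cdot u}.$$

A random $m$-row sample of the Walsh–Hadamard matrix acts by $(Ah)_i=F_h(u_i)/\sqrt m$, where $u_1,\dots,u_m$ are distinct random points. A *coset* means an affine subspace of $G$.

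If $\|h\|_1\le\sqrt S\|h\|_2$, then $\int|F_h|\,d\mu\ge S^{-1/2}\|h\|_2$, with equality for Dirac combs. Localizing to a coset improves the exponent.

**Theorem 3.** Let $S\ge2$ and $\nu=cS^{-23/48}\log^{-3/2}S$, with $c>0$ sufficiently small. If $\|h\|_1\le\sqrt S\|h\|_2$, then there is a coset $V$ with $\mu(V)\ge\nu^2/S$ and

$$\int_V|F_h|\,d\mu\ge\nu\sqrt{\mu(V)}\,\|h\|_2 .$$

*Proof:* See Appendix C.

This suggests decoding separately on every large coset and reconciling the answers. Take $S=288s$, and let $\mathcal V$ be the family of cosets with $\mu(V)\ge\nu^2/S$. Each is defined by $O(\log S)$ affine equations, so $|\mathcal V|\le n^{O(\log S)}$. Put

$$\Lambda=\log(4n|\mathcal V|),\qquad\lambda_V=12\sqrt{\Lambda\mu(V)},\qquad I_V=\{i:u_i\in V\}.$$

Starting from $z^0=0$, let $r=b-Az^k$ and solve the linear programs

$$h^V\in\arg\min_y\ \|(r-Ay)_{I_V}\|_1+\lambda_V\|y\|_1\qquad(V\in\mathcal V), \tag{7}$$

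$$\hat h\in\arg\min_y\ \|y\|_1+\max_{V\in\mathcal V}\frac\gamma{2\lambda_V}\|(A(y-h^V))_{I_V}\|_1 . \tag{8}$$

Then set $z^{k+1}=(z^k+\hat h)_{\max(s)}$. Each iteration takes time $n^{O(\log 2s)}$.

**Theorem 4.** Let $A$ be a random $m$-row sample of the Walsh–Hadamard matrix, let $T$ be $\rho$-random, and suppose that

$$m\ge C\gamma^{-2}s^{47/24}\log^4(2s)\log n .$$

With probability at least $1-1/n$, the following holds for all $s$-sparse $x$, all $e$, all $f$ supported in $T$, and all $k$:

$$\|z^k-x\|_2\le2^{-k}\|x\|_2+\sqrt{m/s}\,\|e\|_2 .$$

*Proof:* See Appendix C.

**Remark 3.** Three iterations give (6). Thus, for $m=s^\theta$ with $47/24<\theta<2$, a task that conditionally needs time $\exp(s^{\Omega(1)})$ for general flat orthogonal matrices is quasi-polynomial for the Walsh–Hadamard matrix. Additive combinatorics was used in [23] to pass a different square-root barrier, that for explicit RIP matrices. The route from additive energy to a subspace is also used in stabilizer testing [24].

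## VI. CONCLUSIONS AND DISCUSSION

For bounded orthonormal systems, randomly located corruptions leave the number of measurements nearly linear in $s$, but raise the cost of decoding. Time $\mathrm{poly}(n)\exp(\tilde O(s^2/m))$ always suffices, and under Hypothesis 1 the exponent is optimal. The additive structure of the Walsh system reduces the cost to quasi-polynomial in a range below $s^2$.

Three limitations remain. The lower bound is conditional, and it concerns decoders that see only the sampled rows of a general flat matrix. Theorem 4 amplifies noise by $\sqrt{m/s}$, and we have no reason to think that $47/24$ is optimal. Finally, we do not know whether Theorem 4 has an analogue for the discrete Fourier matrix, where cosets would have to be replaced by Bohr sets.

## APPENDIX A
## PROOF OF THEOREM 1

Let $\mathcal BY=(a_iYa_i^*)_{i\le m}$, and let $\mathcal Q$ be the image under $\mathcal B$ of the unit ball of $\|\cdot\|_{(\ell)}$. For a $2\ell$-sparse unit vector $v$,

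$$\|\mathcal B(vv^*)\|_2\le\|Av\|_\infty\|Av\|_2\le K\sqrt{3\ell/m}.$$

Lemmas 1 and 2 therefore show that (3) holds with probability at least $1-1/n$ if $C_0$ is large enough. The rest of the proof is deterministic.

Put $x^\circ=x_{\max(2s)}$ and $e^\circ=e+A(x-x^\circ)$.Split $x$ into blocks of $s$ entries in decreasing order of modulus. The $\ell_2$ norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding one. Hence

$$\|x-x^\circ\|_2+\|e^\circ\|_2\le\|e\|_2+3\|x_{-\max(s)}\|_1/\sqrt s . \tag{9}$$

Fix an iteration, and let $h=x^\circ-z^k$ and $u=Ah$. Then $r=u+e^\circ$ outside $T$. The vector $h$ is $2S$-sparse, so it is a sum of at most $3S/\ell$ disjointly supported $\ell$-sparse vectors $h_j$. Since $hh^*=\sum_{j,j'}\frac12(h_jh_{j'}^*+h_{j'}h_j^*)$, the assumption on $\ell m$ gives

$$\lambda\|hh^*\|_{(\ell)}\le\lambda\Big(\sum_j\|h_j\|_2\Big)^2\le\frac{3\lambda S}\ell\|h\|_2^2\le\frac{\gamma^3}{3200}\|h\|_2^2 . \tag{10}$$

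First we show that (4) recovers the magnitudes $|u_i|$, including those in $T$. Apply Lemma 3 with $y_0=hh^*$ and $\zeta_i=|u_i+e_i^\circ|^2-|u_i|^2$. Since $(\sqrt{p_+}-\sqrt q)^2\le|p-q|$ for $q\ge0$,

$$\big\||\psi|-|u|\big\|_2^2\le\frac{\gamma^2}{1600}\|h\|_2^2+\frac2\gamma\big(2\|u\|_2\|e^\circ\|_2+\|e^\circ\|_2^2\big).$$

Define $\psi^0_i=u_i$ outside $T$ and $\psi_i^0=\operatorname{sgn}(r_i)|u_i|$ in $T$. For every $i$,

$$|\psi_i-\psi_i^0|\le\big||\psi_i|-|u_i|\big|+2|e_i^\circ|.$$

Using $\|u\|_2^2\le\frac32\|h\|_2^2$ and the arithmetic–geometric mean inequality, we obtain

$$\|\psi-\psi^0\|_2\le\frac\gamma{20}\|h\|_2+C_\gamma\|e^\circ\|_2 . \tag{11}$$

Next we show that the wrong signs in $T$ do not prevent descent. By (3) with $y=hh^*$, by (10), and because $\|h\|_2^2\le2\|u\|_2^2$,

$$\operatorname{Re}\langle\psi^0,u\rangle\ge\|u\|_2^2-2\|u_T\|_2^2\ge\gamma\|u\|_2^2-\lambda\|hh^*\|_{(\ell)}\ge\tfrac34\gamma\|u\|_2^2 .$$

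Let $I$ be the union of $\operatorname{supp}x^\circ$, $\operatorname{supp}z^k$ and the indices retained in (5). Then $|I|\le3S$. Since $\|\psi^0\|_2=\|u\|_2$,

$$\big\|h-\tfrac\gamma2(A^*\psi^0)_I\big\|_2^2\le\|h\|_2^2-\tfrac34\gamma^2\|u\|_2^2+\tfrac38\gamma^2\|u\|_2^2\le\big(1-\tfrac3{16}\gamma^2\big)\|h\|_2^2 .$$

Together with (11) and $\sqrt{3/2}/40<1/32$, this gives

$$\big\|h-\tfrac\gamma2(A^*\psi)_I\big\|_2\le\big(1-\tfrac{\gamma^2}{16}\big)\|h\|_2+C_\gamma\|e^\circ\|_2 .$$

Finally, $\sqrt{2s/(S-2s)}\le\gamma^2/32$, so Lemma 4 yields

$$\|x^\circ-z^{k+1}\|_2\le\big(1-\tfrac{\gamma^2}{32}\big)\|x^\circ-z^k\|_2+C_\gamma\|e^\circ\|_2 .$$

Iterating this inequality and using (9) proves the theorem. ∎

## APPENDIX B
## PROOFS OF THEOREM 2 AND PROPOSITION 2

*Proof of Theorem 2:* We turn the small cluster into a hidden Dirac comb of a flat orthogonal matrix. Primes denote the first $n$ entries or rows of $\beta,v,X$, and double primes denote the last $m$. Let $p=\rho/4$. The symbols $O_P$ and $o_P$ refer to bounds in probability as $s\to\infty$.

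**Step 1: The algorithm.** Let $E\subset\mathbb R^n$ be the column space of $X'$, with orthogonal projection $P_E$. Let $L=X''(X')^+$, where $+$ denotes the pseudoinverse. Almost surely $X'$ has full column rank. Since $v=\sqrt\alpha Xw$, we have $v'\in E$ and $Lv'=v''$.

Draw the following, independently given $X$:

- labels $\eta_1,\dots,\eta_m\sim\mathrm{Bernoulli}(p)$;
- an $m\times n$ matrix $\Gamma$ with independent $\mathcal N(0,4\alpha/n)$ entries;
- a uniformly random $m\times n$ matrix $Q$ with orthonormal rows in $E^\perp$;
- a number $\tau>0$ with $\tau^{-2}$ uniform on $[p/2,2p]$.

Let the $i$th row of $M$ be that of $L$ if $\eta_i=1$, and that of $\Gamma P_E$ otherwise. If $\tau\|M\|>1$, stop. Otherwise put

$$W=\tau M+(I-\tau^2MM^T)^{1/2}Q,\qquad A=\sqrt{n/m}\,W,\qquad b=\tau\sqrt{n/m}\,\eta .$$

Run the decoder on $(A,b)$ and output $\hat\beta=(\hat x,0)$. The rows of $M$ lie in $E$ and those of $Q$ lie in $E^\perp$, so

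$$WW^T=I,\qquad Wv'=\tau Mv'. \tag{12}$$

**Step 2: An ideal scale.** For $i\le m$, put $y_i=(Mv')_i$ and $\pi_i=\eta_i\beta_i''$. Given $(\beta',v')$, the triples $(\eta_i,\pi_i,y_i)$ are independent and identically distributed. If $\eta_i=1$, then $y_i=v_i''$. If $\eta_i=0$, then $y_i\sim\mathcal N(0,\sigma^2)$, where $\sigma^2=4\alpha\|v'\|_2^2/n$.

For the analysis only, extend these to $n$ triples by drawing further independent copies, and put $\tau_*=\|v'\|_2/\|y\|_2$. Since $\mathbb Ev_i^2=\alpha$ and $\mathbb Ev_i^4=O(\alpha)$, Chebyshev's inequality gives

$$\|v'\|_2^2=(1+o_P(1))\alpha n,\qquad\sigma^2=(4+o_P(1))\alpha^2,\qquad\tau_*^{-2}=p+o_P(1). \tag{13}$$

After a rotation of $\mathbb R^d$, the first column of $X$ is $v/\sqrt\alpha$ and the others are independent standard Gaussian vectors. By rotation invariance and (13), the singular values of $X'$ are distributed as those of a Gaussian matrix with one column rescaled by $1+o_P(1)$. The standard bounds on Gaussian singular values [14, Chapter 9] now give

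$$\|M\|\le\|L\|+\|\Gamma\|\le\frac{\sqrt d}{\sqrt n-\sqrt d}+o_P(1)\le\tfrac87\sqrt{p/8}+o_P(1).$$

Thus $\tau_*\|M\|\le1$ with probability $1-o(1)$. In Steps 3–5 we study the *ideal experiment*, in which the algorithm uses $\tau=\tau_*$.

**Step 3: $A$ is a sample of a flat orthogonal matrix.** Condition on $\beta'$, $v'$, the $n$ triples and the event $\tau_*\|M\|\le1$. For an orthogonal matrix $O$ fixing $v'$, consider the substitution

$$(X',\Gamma,Q)\mapsto(O^TX',\Gamma O,QO).$$

It preserves the conditional distribution and sends $W$ to $WO$. These matrices $O$ act transitively on

$$\{W:\ WW^T=I,\ Wv'=\tau_*y_{[m]}\},$$

because the projections of the rows onto $(v')^\perp$ have a prescribed Gram matrix. By (12), $W$ has the unique invariant distribution on this set. So do the first $m$ rows of a uniformly random orthogonal matrix $U$ subject to $Uv'=\tau_*y$.

We may therefore couple $W$ with such a $U$, so that $W$ consists of the first $m$ rows of $U$ whenever the algorithm does not stop. Given $(v',y)$, the matrix $U$ is independent of $\beta'$ and the pairs $(\eta_i,\pi_i)$. Given $(\beta',v')$, its rows are exchangeable. Hence its first $m$ rows can be regarded as a uniformly random sample of the rows of a permuted copy of $U$.

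Write

$$U=\tau_*y(v')^T/\|v'\|_2^2+U_0 .$$

With probability $1-o(1)$ we have $\|y\|_\infty,\|v'\|_\infty\le2$. The entries of the first term are then $O(1/s)=o(n^{-1/2})$, since $\theta'<2$. Each column of $U_0$ is uniform on a sphere of radius at most one in $y^\perp$, so

$$\mathbb P(|(U_0)_{ij}|>t)\le2e^{-(n-1)t^2/2}.$$

A union bound with $t=\sqrt{5\log n/n}$ shows that $U$ is $3\sqrt{\log n}$-flat with probability $1-o(1)$.

**Step 4: The errors lie in a $\rho$-random set.** Call $i\le m$ *false* if $\eta_i=1$ and $\pi_i=0$. For a false index, $y_i\sim\mathcal N(-\alpha,\alpha^2)$. By (13), we may condition on $(\beta',v')$ with $3\le\sigma^2/\alpha^2\le5$. The ratio of the $\mathcal N(-\alpha,\alpha^2)$ density to the $\mathcal N(0,\sigma^2)$ density is then at most

$$\frac\sigma\alpha\exp\Big(\frac{\alpha^2}{2(\sigma^2-\alpha^2)}\Big)\le\sqrt5\,e^{1/4}<3 .$$

Given $(\beta',v',y,U)$, Bayes' rule shows that the indices are false independently, each with probability at most $3p/(1-p)\le\rho$. Add further indices independently so that every inclusion probability equals $\rho$. The resulting set $T$ contains all false indices. It is $\rho$-random and independent of $(\beta',v',y,U)$.

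**Step 5: The noise is small.** Restrict $\eta,\pi,y$ to $[m]$. Then (1) holds with

$$x=\beta',\qquad f=\tau_*\sqrt{n/m}\,(\eta-\pi),\qquad e=\tau_*\sqrt{n/m}\,(\pi-y)+A(v'-\beta').$$

Here $\operatorname{supp}f\subset T$ and $\|x\|_0=\|x\|_2^2=(1/2+o_P(1))s$.

We have $\mathbb E(\pi_i-y_i)^2\le5\alpha^2$. Random row sampling preserves squared norms in expectation, and $\mathbb E\|v'-\beta'\|_2^2=2\alpha^2n$. Hence $\|e\|_2=O_P(\alpha\sqrt n)$, and

$$\sqrt{m/s}\,\|e\|_2=O_P\big(\sqrt{sm/n}\big)=o_P(\sqrt s).$$

Also $\|\beta''\|_2=o_P(\sqrt s)$. By Steps 3 and 4, the guarantee (6) applies. The ideal experiment therefore solves the clustering problem with probability at least $1/2-o(1)$.

**Step 6: Guessing the scale.** With probability $1-o(1)$, at least two of the auxiliary triples have label zero. Condition on all underlying randomness except the $y$-values of the first two. Then $\tau_*^{-2}$ is a constant plus $(4\alpha/n)\chi_2^2$, so its density is at most $n/(8\alpha)$.

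These two values affect the algorithm only through the scale. The actual algorithm draws $\tau^{-2}$ with density at least one on $[p/2,2p]$. By (13), its success probability is at least

$$\frac{8\alpha}n\Big(\frac12-o(1)\Big)\ge N^{-2}.\qquad∎$$

*Proof of Proposition 2:* Let $H_k$ be the orthonormal Hermite polynomials. Put $h_k=\mathbb EH_k(v_1/\sqrt\alpha)$ and $\phi(t)=\sum_kh_k^2t^k$. The standard Hermite expansion for planted vector models [19] gives

$$\sup_{\deg P\le D}\frac{(\mathbb EP(X))^2}{\mathbb EP(Z)^2}=\sum_{j\le D}\mathbb E\langle w,\tilde w\rangle^j\,[t^j]\phi(t)^N, \tag{14}$$

where $\tilde w$ is an independent copy of $w$ and $[t^j]$ extracts a coefficient. Here $h_1=h_2=0$, and

$$h_k=(1-\alpha)^{k/2}\big(\alpha H_k(z_+)+(1-\alpha)H_k(z_-)\big),\qquad z_+=\sqrt{\tfrac{1-\alpha}\alpha},\quad z_-=-\sqrt{\tfrac\alpha{1-\alpha}} .$$

Mehler's formula, $\sum_kH_k(z)^2t^k=(1-t^2)^{-1/2}e^{z^2t/(1+t)}$, yields $\phi(\alpha)-1=O(\alpha^2)$. For $0\le t\le\alpha$ it follows that

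$$\phi(t)-1\le(t/\alpha)^3(\phi(\alpha)-1)=O(t^3/\alpha).$$

For $1\le j\le c\alpha^2d$, take $t=e\sqrt{j/d}$, which is at most $\alpha$ for small $c$. Since $\mathbb E\langle w,\tilde w\rangle^j\le(j/d)^{j/2}$, the $j$th term of (14) is at most

$$e^{-j}\phi(t)^N\le\exp\big(-j+O(j\sqrt c\,N/d)\big)\le e^{-j/2}$$

when $c$ is small enough. The sum is less than $3$. ∎

## APPENDIX C
## PROOFS OF THEOREMS 3 AND 4

We begin with a combinatorial estimate. For a nonempty set $B\subset G$, put

$$B_z=B\cap(B+z),\qquad\mathcal E=\sum_z|B_z|^2,\qquad\Delta=\max_V\frac{|B\cap V|^2}{|B||V|},$$

where $V$ ranges over all cosets. We claim that

$$\Delta\ge\big(\mathcal E/|B|^3\big)^{23}. \tag{15}$$

To prove this, let $\kappa=\log(|B|^3/\mathcal E)$. Choose $Z=z$ with probability $|B_z|^2/\mathcal E$, choose $Y_1$ uniformly in $B_Z$, and put $Y_2=Y_1+Z$. Given $Z$, the variable $Y_2$ is also uniform on $B_Z$. With $\omega=\mathbb E\log|B_Z|$,

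$$\mathbb H(Z)=\log\mathcal E-2\omega,\qquad\mathbb H(Y_1,Y_2)=\log\mathcal E-\omega .$$

The second entropy is at most $2\log|B|$, so $\log|B|-\omega\le\kappa$. Lemma 5(ii) gives

$$\mathbb E_Z\,\mathrm d[\mathsf U_{B_Z};\mathsf U_{B_Z}]\le2\mathbb H(Y_1)+2\mathbb H(Y_2)-\log\mathcal E-\omega\le2\kappa .$$

For each $z$ with $B_z\neq\emptyset$, Lemma 5(i) supplies a subspace $H$ with

$$2\,\mathrm d[\mathsf U_{B_z};\mathsf U_H]\le11\,\mathrm d[\mathsf U_{B_z};\mathsf U_{B_z}].$$

Every coset of $H$ contains at most $\sqrt{\Delta|B||H|}$ points of $B$. Every atom of the independent sum $\mathsf U_{B_z}+\mathsf U_H$ therefore has mass at most $\sqrt{\Delta|B||H|}/(|B_z||H|)$. Hence

$$2\,\mathrm d[\mathsf U_{B_z};\mathsf U_H]\ge\log\frac{|B_z|}{\Delta|B|}.$$

Averaging over $Z$ gives $\log(1/\Delta)\le22\kappa+\log|B|-\omega\le23\kappa$, which is (15).

*Proof of Theorem 3:* Normalize $\|h\|_2=1$ and write $F=F_h$. Then $\int F^2d\mu=1$ and $|F|\le\sqrt S$. The set $\{|F|<1/2\}$ contributes at most $1/4$ to the integral. So some dyadic level set $B=\{\tau\le|F|<2\tau\}$ satisfies

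$$c/\log S\le q\le1,\qquad\text{where }q=\tau^2\mu(B).$$

Let $g=\operatorname{sgn}(F)1_B$ and $\hat g(\xi)=\int g(u)(-1)^{\xi\cdot u}d\mu$. Expanding the fourth power gives $\|\hat g\|_4^4\le\mathcal E/n^3$. By Hölder's inequality,

$$\tau\mu(B)\le\int Fg\,d\mu\le\|h\|_{4/3}\|\hat g\|_4\le\|h\|_1^{1/2}\|h\|_2^{1/2}\|\hat g\|_4\le\big(S\mathcal E/n^3\big)^{1/4}.$$

Thus $\mathcal E/|B|^3\ge q^2/(S\mu(B))$. Taking $V=G$ also gives $\Delta\ge\mu(B)$. Combining these bounds with (15),

$$\Delta^{24}\ge\mu(B)^{23}\Big(\frac{q^2}{S\mu(B)}\Big)^{23}=\Big(\frac{q^2}S\Big)^{23}.$$

For a coset $V$ attaining $\Delta$, we conclude that

$$\frac1{\mu(V)}\Big(\int_V|F|\,d\mu\Big)^2\ge\frac{\tau^2\mu(B\cap V)^2}{\mu(V)}=q\Delta\ge q^3S^{-23/24}\ge\nu^2 .$$

The left side is at most $S\mu(V)$, so $\mu(V)\ge\nu^2/S$. ∎

*Proof of Theorem 4:* The assumption on $m$ ensures that

$$m>72^2S\Lambda/(\gamma\nu)^2 . \tag{16}$$

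In particular, $m\mu(V)\ge8\Lambda$ for every $V\in\mathcal V$.

We first establish three estimates for each $V\in\mathcal V$. We use Hoeffding's comparison theorem, which also holds for vector-valued samples [25]: a convex function of the sample sum has no larger mean under sampling without replacement than with replacement. Exponential moment bounds for independent points therefore apply to our sample.

By Chernoff's bound, except with probability $2e^{-\Lambda}$,

$$m\mu(V)/2\le|I_V|\le2m\mu(V).$$

Given the points, apply Lemma 1 to $\{(Ay)_{I_V}:\|y\|_1\le1\}$. This set has Rademacher average at most $\sqrt{2\Lambda|I_V|/m}$ and radius $\sqrt{|I_V|/m}$. So, except with probability $e^{-\Lambda}$, condition (3) holds for $y\mapsto(Ay)_{I_V}$, with the $\ell_1$ norm and $\lambda=\lambda_V$.

Given $I_V$, the corresponding points are a uniform sample from $V$. Symmetrization, contraction and the bounded differences inequality show that, except with probability $e^{-\Lambda}$,

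$$\sup_{\|y\|_1\le1}\ \sum_{i\in I_V}\Big(\frac1{\mu(V)}\int_V|F_y|\,d\mu-|F_y(u_i)|\Big)\le3\sqrt{2\Lambda|I_V|}.$$

It follows that

$$\frac{\sqrt m}2\int_V|F_y|\,d\mu\le\|(Ay)_{I_V}\|_1+\lambda_V\|y\|_1\quad\text{for all }y. \tag{17}$$

The total failure probability is at most $4|\mathcal V|e^{-\Lambda}=1/n$. Assume from now on that all these estimates hold.

Fix an iteration, and put $h=x-z^k$ and $R=\|h\|_1+\sqrt m\|e\|_2$. Since $\|e_{I_V}\|_1\le\lambda_V\sqrt m\|e\|_2$, Lemma 3 applied to (7) gives

$$\|(A(h^V-h))_{I_V}\|_1\le2\lambda_VR/\gamma .$$

The objective in (8) is therefore at most $2R$ at $h$, and hence also at $\hat h$. Thus $g=h-\hat h$ satisfies $\|g\|_1\le3R$ and $\|(Ag)_{I_V}\|_1\le6\lambda_VR/\gamma$. By (17),

$$\int_V|F_g|\,d\mu\le\frac{216R}\gamma\sqrt{\frac{\Lambda\mu(V)}m}\qquad\text{for all }V\in\mathcal V. \tag{18}$$

Suppose that $\|g\|_2>3R/\sqrt S$. Then Theorem 3 applies to $g$ and gives $V\in\mathcal V$ with

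$$\int_V|F_g|\,d\mu>3R\nu\sqrt{\mu(V)/S}.$$

This contradicts (16) and (18). Hence $\|g\|_2\le3R/\sqrt S$.

Finally, $z^{k+1}$ is a best $s$-sparse approximation of $x-g$, and $h$ is $2s$-sparse. With $S=288s$,

$$\|x-z^{k+1}\|_2\le2\|g\|_2\le\frac{6R}{\sqrt S}\le\frac12\|x-z^k\|_2+\frac12\sqrt{m/s}\,\|e\|_2 .$$

Iterating proves the theorem. ∎
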